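\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{A Short Proof of the Stability Conditions in Remote State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pang, Liu, Li and Vucetic gave one sufficient and one necessary condition for stabilizing a remote estimator whose sensors share finite-state Markov fading channels by orthogonal or non-orthogonal multiple access. Their proof rests on an estimation-cycle analysis developed in earlier papers. We give a short, self-contained proof of both conditions. We write the expected error as a nonnegative series in the tail probabilities of the age of information. Sufficiency then follows from Markov's inequality, and necessity from the divergence of a geometric series. Necessity uses stable local filters and irreducible channel chains. The original proof relies on both hypotheses as well, and neither can be dropped. A further short argument shows that the necessary condition is itself sufficient. Under these two hypotheses, the plants can therefore be estimated stably together exactly when each can be estimated stably alone.
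\end{abstract}

\section{Introduction}
A remote estimator that tracks many unstable plants over a few wireless channels must decide, slot by slot, which sensors transmit. The error for a plant grows while its sensor is silent or its packets are lost. Pang, Liu, Li and Vucetic \cite[Proposition~1]{Pang} describe when the average mean-square error (MSE) can be kept finite. Let $\rho_n$ be the spectral radius of plant $n$, and let $\lambda_n$ be the geometric decay rate of the probability that sensor $n$ keeps failing on its best channel. They find that $\max_n\rho_n^2\,\max_n\lambda_n<1$ is sufficient and that $\max_n\rho_n^2\lambda_n<1$ is necessary. We address two questions:
\begin{enumerate}
\item Can these conditions be derived directly from the model, without analyzing estimation cycles?
\item Which of the two is the true stability threshold?
\end{enumerate}

\subsection{Related Work}
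\textbf{Estimation cycles.} Liu et al.~\cite{LiuSingle} obtained the exact condition for one sensor on an ergodic Markov channel. They cut time at successful receptions, show that the post-success channel states form an ergodic chain, and express the average MSE as the ratio of the mean cycle cost to the mean cycle length. Element-wise upper bounds and periodic lower bounds on matrix powers then decide whether this ratio is finite. The method was extended in \cite{LiuMulti,LiuSemi} to several sensors that see the same channels. The proof in \cite{Pang}, where the channels differ between sensors, is an outline that refers to this analysis for its main steps.

\textbf{Age-based scheduling.} For binary Markov channels common to all sensors, Leong et al.~\cite{Leong} proved a sufficient condition by serving the oldest sensor once its age passes a threshold. They count the loss patterns with fewer than $N$ successes in a long window, and then appeal to an argument of Mesquita et al.~\cite{Mesquita}. Wu et al.~\cite{Wu} also used an age threshold, for independent losses with sensor-dependent rates. They note that the per-sensor condition is necessary, and prove sufficiency when the unstable plants can be split into groups, at most one per channel, each satisfying the product condition.

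\subsection{Limitations and Challenges}
\textbf{1) Cycles are harder to analyze than the channel.} The channel state just after a success has a law that depends on the policy and may vanish on some states. Moreover, a cycle has to end in a success, so its length is not governed by the powers of the loss matrix alone. Much of the work in \cite{LiuSingle,LiuMulti} goes into these two points.

\textbf{2) The two conditions do not meet.} The sufficient condition pairs the most unstable plant with the worst link, even when they belong to different sensors.

\subsection{Contributions}
\textbf{1) A direct proof of both conditions.} We evaluate the expected cost at a fixed time. The channel law at a fixed time does not depend on the policy, and the event that the age is large involves failures only, so neither difficulty with cycles arises. One argument covers all three access schemes of \cite{Pang}. Necessity is proved for stable local filters and irreducible channels, including the boundary case $\rho_n^2\lambda_n=1$. Table~\ref{tab} compares the ingredients.

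The oldest-first rule, and the observation that $N$ successes reach every sensor, are taken from \cite{Leong,Mesquita}. The lower bound on the cost uses the familiar Popov--Belevitch--Hautus eigenvector argument.

\begin{table}[t]
\footnotesize\centering
\caption{Ingredients of the Earlier Proof and of This Proof}\label{tab}
\begin{tabular}{lll}
\hline\hline
Step & \cite{Pang}, through \cite{LiuSingle,LiuMulti,LiuSemi} & This work\\ \hline
Average cost & Embedded ergodic chain, ratio of cycle means & Telescoping sum\\
Growth of the cost & Element-wise and periodic bounds on matrix powers & Gelfand's formula, one eigenvector\\
Sufficiency & Bound on the cost per cycle & Markov's inequality\\
Necessity & Virtual policy, single-sensor theorem & Geometric series\\
\hline\hline
\end{tabular}
\end{table}

\textbf{2) The exact threshold.} The same estimates show that $\max_n\rho_n^2\lambda_n<1$ is already sufficient. The policy combines an age threshold, as in \cite{Leong,Mesquita,Wu}, with fixed priorities in the spirit of rate-monotonic scheduling \cite{LiuLayland}. We are not aware of an earlier proof of this result. It is an addition, and the proof of the original conditions does not use it.

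\textbf{Outline:} Section~\ref{sec:model} recalls the model, Section~\ref{sec:problem} states the results, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\textbf{Notations:} We write $\rho(\mathbf X)$ for the spectral radius of $\mathbf X$ and $\|\mathbf X\|$ for its largest absolute row sum. The superscripts $\mathrm T$ and $\mathrm H$ mark the transpose and the conjugate transpose, $\succeq$ is the semidefinite order, and $\mathbf 1$ is the all-ones vector.

\section{System Model of Remote State Estimation}\label{sec:model}
We use the model of \cite{Pang}, with sensors $n\in\mathcal N=\{1,\dots,N\}$ and $M<N$ channels.

\subsection{Local State Estimation}
Plant $n$ and its measurement obey
\[
\mathbf x_n(t+1)=\mathbf A_n\mathbf x_n(t)+\mathbf w_n(t),\qquad
\mathbf y_n(t)=\mathbf C_n\mathbf x_n(t)+\mathbf v_n(t),
\]
with independent white Gaussian noises of covariances $\mathbf W_n$ and $\mathbf V_n$. Put $\rho_n=\rho(\mathbf A_n)$ and $f_n(\mathbf X)=\mathbf A_n\mathbf X\mathbf A_n^{\mathrm T}+\mathbf W_n$. The sensor runs a steady-state Kalman filter. Its error covariance $\bar{\mathbf P}_n$, gain $\mathbf K_n$ and positive definite innovation covariance $\mathbf S_n$ satisfy
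\begin{equation}\label{eq:KF}
\begin{gathered}
\mathbf S_n=\mathbf C_nf_n(\bar{\mathbf P}_n)\mathbf C_n^{\mathrm T}+\mathbf V_n,\qquad
\mathbf K_n=f_n(\bar{\mathbf P}_n)\mathbf C_n^{\mathrm T}\mathbf S_n^{-1},\\
\bar{\mathbf P}_n=(\mathbf I-\mathbf K_n\mathbf C_n)f_n(\bar{\mathbf P}_n).
\end{gathered}
\end{equation}

\subsection{Wireless Channel Model}
The power gain $g_{n,m}(t)$ of sensor $n$ on channel $m$ takes one of $H$ positive values. The vectors $\mathbf g_n(t)=(g_{n,m}(t))_{m=1}^M$ are independent Markov chains on the states $\tilde{\mathbf g}_1,\dots,\tilde{\mathbf g}_{H^M}$, with row-stochastic transition matrices $\mathbf M_n$. A packet of $b$ bits and $l$ symbols, received at signal-to-interference-plus-noise ratio (SINR) $\gamma>0$, is lost with probability
\[
\varepsilon(\gamma)=\mathcal Q\left(\frac{\sqrt l\,\big(\log_2(1+\gamma)-b/l\big)}{\sqrt{1-(1+\gamma)^{-2}}\,\log_2e}\right),
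\]
where $\mathcal Q$ is the Gaussian tail function. A silent sensor has $\gamma=0$ and $\varepsilon(0)=1$. With power budget $P_{\max}$ and noise power $\sigma^2$, define
\[
\psi_i=\varepsilon\Big(\frac{P_{\max}}{\sigma^2}\max_m\tilde g_{i,m}\Big),\qquad
\mathbf B_n=\operatorname{diag}\{\psi_1,\dots,\psi_{H^M}\}\,\mathbf M_n,\qquad
\lambda_n=\rho(\mathbf B_n).
\]
Note that $\lambda_n\le\|\mathbf B_n\|=\max_i\psi_i<1$.

\subsection{Multiple-Access Schemes}\label{sec:MAC}
\textbf{Scenario 1 (orthogonal).} Every channel carries exactly one sensor, and no sensor has two channels. A sensor on channel $m$ has $\gamma_n=P_{\max}g_{n,m}/\sigma^2$.

\textbf{Scenario 2 (non-orthogonal, one channel per sensor).} Each sensor uses at most one channel, with power at most $P_{\max}$. Packets on a channel are decoded and cancelled in decreasing order of received power. The SINR $\gamma_n$ is the received power of sensor $n$ divided by the sum of $\sigma^2$ and the remaining interference.

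\textbf{Scenario 3 (non-orthogonal, several channels per sensor).} Sensor $n$ uses powers $P_{n,m}$ with $\sum_mP_{n,m}\le P_{\max}$. Let $\mathbf h_n=(\sqrt{P_{n,m}g_{n,m}})_{m=1}^M$. Then $\gamma_n=\mathbf h_n^{\mathrm H}\mathbf R_n^{-1}\mathbf h_n$, where $\mathbf R_n=\sigma^2\mathbf I+\sum_j\mathbf h_j\mathbf h_j^{\mathrm H}$ and $j$ ranges over the other sensors not yet decoded. Each round decodes the packet of highest SINR.

In all three scenarios, the failure probability given in \cite{Pang} can be collected into the form
\begin{equation}\label{eq:fail}
\hat\varepsilon_n=1-q_n\big(1-\varepsilon(\gamma_n)\big).
\end{equation}
Here $q_n\in[0,1]$ is a product with one factor for each packet that must be cancelled before that of sensor $n$. In particular, $q_n=1$ if there is no such packet.

To \emph{serve} sensor $n$ will mean to let it transmit alone, at full power, on its strongest channel, with ties broken by index. In Scenario~1 the remaining channels go to other sensors by any fixed rule. In Scenarios~2 and~3 the other sensors are silent.

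\subsection{Remote State Estimation}
Sensor $n$ is \emph{delivered} in a slot if its packet is decoded in that slot. Its age of information (AoI) satisfies $\tau_n(t+1)=1$ if it is delivered in slot $t$, and $\tau_n(t+1)=\tau_n(t)+1$ otherwise. The estimation cost is
\[
J_n(t)=\Tr f_n^{\tau_n(t)}(\bar{\mathbf P}_n),
\]
where $f_n^k$ is the $k$-fold iterate of $f_n$. The initial ages are arbitrary fixed positive integers, and the initial channel distribution is arbitrary.

\begin{definition}[Mean-Square Stability \cite{Pang}]\label{def}\normalfont
A policy stabilizes the system if
\[
\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_{n=1}^N\mathbb E[J_n(t)]<\infty .
\]
\end{definition}

\section{Problem Formulation}\label{sec:problem}
\subsection{MDP Formulation}
The state $\mathbf s(t)$ of the Markov decision process (MDP) consists of all channel gains and all ages. The action is an allocation of channels and powers. Let $\mathcal F_t$ be the history of states and actions up to and including slot $t$. Given $\mathcal F_t$, the law of the decoding outcomes in slot $t$ depends only on the current state and action, and sensor $n$ fails with probability \eqref{eq:fail}. The channels make their next transition independently of these outcomes. A policy is stationary and deterministic if its action is a fixed function of $\mathbf s(t)$.

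\subsection{Stability Conditions}
The following assumption is used for necessity only.

\begin{assumption}\label{ass}\normalfont
For each $n$, (i) the local filter is stable, that is, $\rho\big((\mathbf I-\mathbf K_n\mathbf C_n)\mathbf A_n\big)<1$, and (ii) $\mathbf M_n$ is irreducible.
\end{assumption}

\begin{proposition}[The conditions of \cite{Pang}]\label{prop:main}\normalfont
Consider any one of Scenarios 1--3.

(a) Sufficient condition. Some stationary deterministic policy stabilizes the system if
\begin{equation}\label{eq:suf}
\max_{n\in\mathcal N}\rho_n^2\ \max_{n\in\mathcal N}\lambda_n<1 .
\end{equation}

(b) Necessary condition. Under Assumption~\ref{ass}, no policy, even a randomized or history-dependent one, stabilizes the system unless
\begin{equation}\label{eq:nec}
\max_{n\in\mathcal N}\rho_n^2\lambda_n<1 .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
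\end{proof}

\begin{remark}
Assumption~\ref{ass} asks no more than the original proof does. Stability of the local filters is a standing hypothesis of \cite{Pang}. Irreducibility is not written out there, but part~(b) is deduced from the theorem of \cite{LiuSingle}. That theorem assumes an ergodic channel, which gives (ii). It also assumes that $(\mathbf A_n,\mathbf C_n)$ is observable and $(\mathbf A_n,\mathbf W_n^{1/2})$ is controllable, which gives (i) \cite{AM}. Appendix~\ref{app:ass} shows that (b) is false if either (i) or (ii) is omitted.
\end{remark}

\begin{proposition}[Exact threshold]\label{prop:sharp}\normalfont
In each of Scenarios 1--3, some stationary deterministic policy stabilizes the system if \eqref{eq:nec} holds. Hence, under Assumption~\ref{ass}, the system can be stabilized if and only if \eqref{eq:nec} holds.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
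\end{proof}

\begin{remark}
For example, two sensors with $(\rho_1^2,\lambda_1)=(4,0.1)$ and $(\rho_2^2,\lambda_2)=(1.5,0.5)$ violate \eqref{eq:suf}. By Proposition~\ref{prop:sharp}, they can still share one channel stably.
\end{remark}

\section{Conclusions}\label{sec:conc}
Both stability conditions of \cite{Pang} follow from one series for the expected cost and one estimate for consecutive losses. With stable local filters and irreducible channels, the per-sensor condition is exact in all three scenarios. The choice among these access schemes can thus change the size of the average MSE, but not whether it can be made finite.

\appendices
\section{Proof of Proposition~\ref{prop:main}}\label{app:main}
Besides elementary probability, we use two textbook facts.
\begin{itemize}
\item[(F1)] Every square matrix satisfies $\rho(\mathbf X)^k\le\|\mathbf X^k\|$ and $\|\mathbf X^k\|^{1/k}\to\rho(\mathbf X)$ \cite{HJ}.
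\item[(F2)] For a time-homogeneous Markov chain on a countable set, the time average of the probability of each state converges. For a finite irreducible chain, all these limits are positive \cite{Chung}.
\end{itemize}

\textbf{The cost.} By \eqref{eq:KF}, $\mathbf D_n:=f_n(\bar{\mathbf P}_n)-\bar{\mathbf P}_n=\mathbf K_n\mathbf S_n\mathbf K_n^{\mathrm T}\succeq0$. Since $f_n^{k+1}(\bar{\mathbf P}_n)-f_n^k(\bar{\mathbf P}_n)=\mathbf A_n^k\mathbf D_n(\mathbf A_n^k)^{\mathrm T}$, telescoping gives
\begin{equation}\label{eq:cost}
\mathbb E[J_n(t)]=\Tr\bar{\mathbf P}_n+\sum_{k\ge0}c_n(k)\Pr[\tau_n(t)>k],
\end{equation}
where $c_n(k)=\Tr\big(\mathbf A_n^k\mathbf D_n(\mathbf A_n^k)^{\mathrm T}\big)\ge0$.

\textbf{The losses.} Every action has $\gamma_n\le P_{\max}\max_mg_{n,m}/\sigma^2$. In Scenario~3 this is because $\mathbf R_n\succeq\sigma^2\mathbf I$. Also, $\varepsilon$ is decreasing: with $x=1+\gamma>1$ and $\eta=(b/l)\ln2$, the argument of $\mathcal Q$ is $\sqrt l\,x(\ln x-\eta)/\sqrt{x^2-1}$, whose derivative has the sign of $x^2-1-\ln x+\eta>0$. So in channel state $\tilde{\mathbf g}_i$, \eqref{eq:fail} gives $\hat\varepsilon_n\ge\psi_i$, with equality if $n$ is served.

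Given the history, the probability that $n$ fails and its channel moves from $\tilde{\mathbf g}_i$ to $\tilde{\mathbf g}_j$ is therefore at least $[\mathbf B_n]_{i,j}$, with equality if $n$ is served. Let $\mathcal L_n(t,k)$ be the event that $n$ is not delivered in slots $t,\dots,t+k-1$. Multiply over these slots and sum over channel paths. When $\mathbf g_n(t)=\tilde{\mathbf g}_i$, we obtain
\begin{equation}\label{eq:loss}
\Pr[\mathcal L_n(t,k),\ n\text{ served in all $k$ slots}\mid\mathcal F_t]
\le[\mathbf B_n^k\mathbf 1]_i\le\Pr[\mathcal L_n(t,k)\mid\mathcal F_t].
\end{equation}

\textbf{(a)} By \eqref{eq:suf} and $\lambda_j<1$, there is a $z>\max\{1,\max_n\rho_n^2\}$ with $z\lambda_j<1$ for every $j$. Always serve the sensor of largest age, breaking ties by index. This policy is stationary and deterministic.

Starting from any slot $t$, cut time into \emph{runs}: a run ends when the served sensor is delivered or replaced. Let $R_1,R_2,\dots$ be their lengths. Each run starts at a stopping time. If it serves sensor $j$, then by \eqref{eq:loss} it lasts more than $k$ slots with conditional probability at most $\|\mathbf B_j^k\|$. Hence, given the history at the start of run $i$, the mean of $z^{R_i}$ is at most
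\[
\kappa:=\max_j\sum_{k\ge0}z^{k+1}\|\mathbf B_j^k\|,
\]
which is finite by (F1). Successive conditioning and Markov's inequality give
\begin{equation}\label{eq:runs}
\Pr[R_1+\dots+R_r\ge k\mid\mathcal F_t]\le\kappa^rz^{-k}.
\end{equation}

The served sensor keeps its turn until it is delivered. A sensor delivered while $n$ waits is then younger than $n$, and is not served again before $n$ is delivered. So on $\mathcal L_n(t,k)$ the first $N$ runs cover all $k$ slots, and
\begin{equation}\label{eq:tail}
\Pr[\mathcal L_n(t,k)]\le\kappa^Nz^{-k}\qquad\text{for all }t,k\ge0 .
\end{equation}

If $\tau_n(t)>k+\tau_n(0)$, then $t>k$ and $\mathcal L_n(t-k,k)$ occurs. Thus $\Pr[\tau_n(t)>k]=O(z^{-k})$ uniformly in $t$. Since $z>\rho_n^2$, (F1) gives $\sum_kc_n(k)z^{-k}<\infty$, so $\sup_t\mathbb E[J_n(t)]<\infty$ by \eqref{eq:cost}.

It remains to see that the limit in Definition~\ref{def} exists. The time-averaged laws of the chain $\mathbf s(t)$ converge at each state by (F2), and they are tight by the uniform tail bound. So they converge on every set, including $\{\tau_n>k\}$. Dominated convergence in \eqref{eq:cost} gives the limit.

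\textbf{(b)} Suppose that $\rho_n^2\lambda_n\ge1$ for some $n$, so that $\rho_n\ge1$. Take a Euclidean unit vector $\mathbf u$ with $\mathbf u^{\mathrm H}\mathbf A_n=a\mathbf u^{\mathrm H}$ and $|a|=\rho_n$. If $\mathbf u^{\mathrm H}\mathbf K_n=0$, then $a$ is an eigenvalue of $(\mathbf I-\mathbf K_n\mathbf C_n)\mathbf A_n$, contrary to Assumption~\ref{ass}(i). Hence $\delta:=\mathbf u^{\mathrm H}\mathbf D_n\mathbf u>0$, and
\begin{equation}\label{eq:growth}
c_n(k)\ge\mathbf u^{\mathrm H}\mathbf A_n^k\mathbf D_n(\mathbf A_n^k)^{\mathrm T}\mathbf u=\delta\rho_n^{2k}.
\end{equation}

Fix $k$, and choose $i$ with $[\mathbf B_n^k\mathbf 1]_i=\|\mathbf B_n^k\|\ge\lambda_n^k$. For $t\ge k$, the event $\mathcal L_n(t-k,k)$ implies $\tau_n(t)>k$. So under any policy, \eqref{eq:loss} gives
\begin{equation}\label{eq:lower}
\Pr[\tau_n(t)>k]\ge\lambda_n^k\,\Pr[\mathbf g_n(t-k)=\tilde{\mathbf g}_i].
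\end{equation}
By (F2) and irreducibility, the time average of the last probability tends to a limit of at least $\mu>0$, where $\mu$ does not depend on $i$ or $k$. Fatou's lemma applied to \eqref{eq:cost} now yields
\[
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[J_n(t)]\ge\delta\mu\sum_{k\ge0}(\rho_n^2\lambda_n)^k=\infty .
\]
This proves the proposition.\hfill$\square$

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
Number the sensors so that $\rho_1\ge\dots\ge\rho_N$. For $j\le n$, \eqref{eq:nec} gives $\rho_n^2\lambda_j\le\rho_j^2\lambda_j<1$. We can therefore choose $z_n>y_n>\max\{1,\rho_n^2\}$ with $z_n\lambda_j<1$ for all $j\le n$. Put $\kappa_n=\max_{j\le n}\sum_{k\ge0}z_n^{k+1}\|\mathbf B_j^k\|$, and fix an integer $\Delta\ge2$ so large that
\[
\kappa_n^{2n-1}z_n^{-\Delta}\le y_n^{-\Delta}\qquad\text{for all }n .
\]
Call a sensor \emph{due} if its age is at least $\Delta$. Serve the due sensor of smallest index, or sensor~1 if none is due. This policy is stationary and deterministic.

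Suppose that $n$ is due at time $t$ and is not delivered in the window $t,\dots,t+\Delta-1$. Then only sensors $1,\dots,n$ are served in the window. A sensor delivered in the window cannot be due again within it, so each $j<n$ switches between due and not due at most twice. After slot $t$, a new run starts in the window only at such a switch. Hence at most $2n-1$ runs cover the window.

The derivation of \eqref{eq:runs} used only \eqref{eq:loss}. It holds for the present policy with $z_n,\kappa_n$ in place of $z,\kappa$, if we set $R_i=0$ for runs that serve a sensor $j>n$. Therefore
\[
\Pr[\mathcal L_n(t,\Delta)\mid\mathcal F_t]\le\kappa_n^{2n-1}z_n^{-\Delta}\le y_n^{-\Delta}
\qquad\text{whenever }\tau_n(t)\ge\Delta .
\]
On $\mathcal L_n(t,k)$, sensor $n$ is due after the first $\Delta$ slots, and the remaining slots contain at least $k/\Delta-2$ consecutive disjoint windows. Conditioning window by window gives
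\[
\Pr[\mathcal L_n(t,k)]\le y_n^{2\Delta}\,y_n^{-k}\qquad\text{for all }t,k\ge0 .
\]
Since $y_n>\max\{1,\rho_n^2\}$, the two paragraphs after \eqref{eq:tail} apply with $y_n$ in place of $z$, and the policy is stabilizing. The converse is Proposition~\ref{prop:main}(b).\hfill$\square$

\section{The Role of Assumption~\ref{ass}}\label{app:ass}
Without (i), we may take $\mathbf W_n=\bar{\mathbf P}_n=0$ and $\mathbf V_n=\mathbf I$. Then \eqref{eq:KF} holds and the cost is zero for every $\mathbf A_n$.

Without (ii), necessity survives when $\rho_n^2\lambda_n>1$ and every channel state has positive initial probability. Indeed, by \eqref{eq:growth} and \eqref{eq:lower}, the term $k=t$ of \eqref{eq:cost} is then at least a positive multiple of $(\rho_n^2\lambda_n)^t$.

At the boundary, however, necessity can fail for every initial channel distribution. Take $N=2$, $M=1$, $H=2$ and $\rho_2<1$. Let the channel of sensor~1 leave state~1 with probability $1/2$ in each slot, and let state~2 be absorbing. Choose the gains so that $\psi_2<\psi_1/2$, which makes $\lambda_1=\psi_1/2$. Let plant~1 be scalar, with $C_1=W_1=V_1=1$, $\rho_1^2=1/\lambda_1$ and $\tau_1(0)=1$. Always serve sensor~1, so that \eqref{eq:loss} holds with equality. With $p=\Pr[\mathbf g_1(0)=\tilde{\mathbf g}_1]$ and $a_k=\lambda_1^{-k}[\mathbf B_1^k\mathbf 1]_1$, \eqref{eq:cost} becomes
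\[
\mathbb E[J_1(t)]=\bar P_1+D_1\sum_{k=0}^t\Big(p\,2^{k-t}a_k+(1-p\,2^{k-t})(\psi_2/\lambda_1)^k\Big).
\]
The eigenvalues of $\mathbf B_1$ are $\lambda_1>\psi_2$, so $a_k$ converges and $\mathbb E[J_1(t)]$ has a finite limit. So does $J_2(t)$, because $\rho_2<1$. The system is thus stable although $\rho_1^2\lambda_1=1$.

\end{document}
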